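\documentclass[aps,pre,reprint,amssymb]{revtex4-1}
\usepackage{amsmath,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\osc}{\operatorname{osc}}

\begin{document}

\title{Jointly optimal carrier and envelope for the entrainment of oscillators by a bounded high-frequency force}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We maximize the frequency locking interval of a limit cycle oscillator driven by a high-frequency force of limited amplitude and power, to leading order in the ratio of the amplitude to the carrier frequency. The force must be charge-balanced on the time scale of the carrier and have a negligible slow component, but it need not be a product of an envelope and a carrier. We find all global optima of the reduced problem and prove an error bound for the original equations that is uniform in the waveform. The optimal force consists of bursts whose carrier has flat tops joined by sinusoidal arcs, with a shape that in general varies along the burst. The earlier solution, a harmonic carrier with a bang-bang envelope, is strictly suboptimal at every power if the effective phase response curve is analytic and nonconstant. The gain over it tends to $1$ at low power and equals $\pi^2/6$ at high power. We also find the fixed carrier with the best worst-case performance. With a suitable envelope it gives more than $93\%$ of the optimal interval at every power.
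\end{abstract}

\maketitle

\section{Introduction}

A self-sustained oscillator adopts the period of an external signal when their frequencies are close enough~\cite{pikov,kura}. How close they must be depends on the waveform. This matters in neurostimulation techniques such as coordinated reset~\cite{tass}, where bursts of a charge-balanced high-frequency (HF) current should lock as many neurons as possible under limits on both amplitude and power.

For weak forces the problem is well understood. The widest locking interval at a given power was found in Ref.~\cite{harada}, and ensembles were treated in Ref.~\cite{zlotnik}. Tanaka~\cite{tanaka} proved global optimality under a single norm constraint by using H\"older's inequality in place of variational conditions. In these works the response of the oscillator is linear in the force.

The response to an HF force is quadratic. Pyragas and Novi\v{c}enko~\cite{PN} derived the phase equation for a product of a slow envelope and a fast carrier, and minimized the power needed for entrainment. Novi\v{c}enko and Ratas~\cite{NR}, whose paper is our starting point, maximized the locking interval at a given power and maximal amplitude. Their solution is a harmonic carrier with a bang-bang envelope, specified by necessary conditions that also admit nonoptimal solutions. Both papers choose the carrier first, as the one with the largest effect per unit power. On the other hand, it is known in vibrational control that the square wave has the largest effect at a given amplitude~\cite{tahmasian}. We are not aware of a solution that takes both limits into account in the choice of the carrier.

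Here we solve this joint problem, to leading order in the ratio of the amplitude to the carrier frequency. We also let the carrier change from one cycle to the next, as long as the force stays charge-balanced on that time scale and its slow component is negligible. Theorem~\ref{th:opt} gives the largest locking interval, with necessary and sufficient conditions for attaining it. Theorem~\ref{th:ode} transfers the result to the unreduced equations. Theorem~\ref{th:prod} solves the problem for product forces, which is the problem posed in Ref.~\cite{NR}. The bang-bang envelope of that paper is correct for a prescribed carrier. However, for an analytic nonconstant effective phase response curve (PRC), a harmonic carrier is never optimal. The gain is at most $\pi^2/6$, and it has this value whenever the allowed power is at least half the squared maximal amplitude. For the Stuart-Landau oscillator, the widest interval available in Ref.~\cite{NR} grows by more than $25\%$ at unchanged power and amplitude.

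Section~\ref{sec:red} contains the phase reduction with its error estimate. We solve the optimization problem in Sec.~\ref{sec:opt}, work out an example in Sec.~\ref{sec:SL}, and conclude in Sec.~\ref{sec:con}. Each numbered statement comes at the end of the derivation that proves it.

\section{\label{sec:red}Phase reduction for a high-frequency force of arbitrary shape}

Consider the family of forced oscillators
\begin{equation}
\dot{\mathbf x}=\mathbf f(\mathbf x,a)+\mathbf u I(t),\qquad \mathbf x\in\mathbb R^n,
\label{main}
\end{equation}
where $\mathbf f$ is $C^\infty$ and $\mathbf u$ is a constant vector. Time is scaled so that the force $I$ has period $2\pi$. Angle brackets denote the mean over a period, and $\osc F=\max F-\min F$.

At $a=0$ the free system is assumed to have a limit cycle $\bm\xi(t)$ of minimal period $2\pi$, with $n-1$ Floquet multipliers inside the unit circle. The parameter $a$ is the frequency mismatch, so the continuation of this cycle has frequency $1+a$. Put $J=\partial_{\mathbf x}\mathbf f(\bm\xi,0)$, and let $\mathbf Z$ be the periodic solution of $\dot{\mathbf Z}=-J^T\mathbf Z$ with $\mathbf Z\cdot\dot{\bm\xi}=1$. Differentiating the equation of the cycle in $a$ and projecting on $\mathbf Z$ gives $\av{\mathbf Z\cdot\partial_a\mathbf f}=1$. The effective PRC of Ref.~\cite{PN} is
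\begin{equation}
z(t)=\mathbf Z(t)\cdot\partial_{\mathbf x}^2\mathbf f(\bm\xi(t),0)[\mathbf u,\mathbf u].
\end{equation}
We assume throughout that $z$ is not constant.

Let $I_0$ be the maximal amplitude, $\omega$ the carrier frequency, and $A=I_0/\omega$. We study the limit $A\to0$ with $I_0\ge I_{\min}$, where $I_{\min}>0$ is fixed. Thus $I_0$ may stay constant or grow, and $1/\omega\le A/I_{\min}$. For a measurable periodic force of zero mean, define the normalized charge $X$ by $A\dot X=I$ and $\av X=0$. Fix $M\ge2\pi$. Given a relative power $p\in(0,1]$, we call the force \emph{admissible} if
\begin{equation}
|I|\le I_0,\qquad \av{I^2}\le pI_0^2,\qquad |X|\le M.
\end{equation}
Below, $C$ denotes constants that depend only on $\mathbf f$, $\mathbf u$, $M$ and $I_{\min}$.

Two numbers measure how far a force is from being purely HF. Divide a period into cells $[t_j,t_{j+1}]$ of lengths $h_j\le2\pi/\omega$, and let $\bar X_j$ be the mean of $X$ over a cell. The \emph{imbalance} is
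\begin{equation}
\delta=\inf\sum_j\frac{h_j}{2\pi}\left(|X(t_{j+1})-X(t_j)|+|\bar X_j|\right),
\label{delta}
\end{equation}
with the infimum over all such divisions. The \emph{slow component} is $\ell=\av{|X_2|}$, where $X_2$ is the periodic zero-mean solution of $\ddot X_2=X$. Put
\begin{equation}
\eta=A+\delta+\ell/A.
\end{equation}
By an HF force we mean one with small $\eta$. Some such condition is needed, since a slow current acts on the oscillator already at first order.

For example, take an integer $\omega$ and switch $I_0\cos\omega t$ on and off at multiples of $2\pi/\omega$. Then $\delta=0$ and $\ell\le C/\omega$, so $\eta$ is small for strong forces. In Sec.~\ref{sec:ode} we shall see that any fixed carrier with a fixed trigonometric polynomial as its envelope has $\eta=O(A)$.

Fix a thin neighborhood $\mathcal N$ of the cycle and a small $a_0>0$. The \emph{locking set} $\Lambda$ consists of those $|a|\le a_0$ for which Eq.~(\ref{main}) has a $2\pi$-periodic solution starting in $\mathcal N$. We determine it by a Lyapunov-Schmidt reduction, which needs no smoothness of the waveform. A rigorous treatment of locking to modulated waves in a different setting, based on averaging, is given in Ref.~\cite{recke}.

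Put $Q=AX$. As in Ref.~\cite{PN}, the substitution $\mathbf y=\mathbf x-\mathbf uQ$ removes the large term:
\begin{equation}
\dot{\mathbf y}=\mathbf f(\mathbf y+\mathbf uQ(t),a).
\label{y}
\end{equation}
The hyperplanes orthogonal to $\mathbf Z$ are transversal to the cycle. Hence a solution starting near the cycle can be written as $\mathbf y=\bm\xi(t+\chi)+\mathbf v(t)$ with $\mathbf Z(\chi)\cdot\mathbf v(0)=0$. Let $e=\|\mathbf v\|_\infty+|a|$ and $L=d/dt-J$. With all coefficients evaluated at $t+\chi$, Taylor's formula gives
\begin{equation}
L\mathbf v-a\,\partial_a\mathbf f=J\mathbf uQ+\tfrac12\partial_{\mathbf x}^2\mathbf f[\mathbf u,\mathbf u]Q^2+\mathbf E,
\label{LS}
\end{equation}
where $|\mathbf E|\le C(Ae+e^2+A^3)$.

On periodic functions, the kernel of $L$ is spanned by $\dot{\bm\xi}$, and its range consists of the functions orthogonal to $\mathbf Z$. Since $\av{\mathbf Z\cdot\partial_a\mathbf f}=1$, the left side of Eq.~(\ref{LS}) maps the pairs $(\mathbf v,a)$, with $\mathbf v$ periodic, $C^1$ and satisfying the side condition, isomorphically onto the continuous periodic functions. The inverse is bounded uniformly in $\chi$.

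Apply the implicit function theorem with $Q$ as a parameter in the supremum norm. For each $\chi$ it gives a unique small solution $(\mathbf v,a(\chi))$, continuous in $\chi$, with $e\le CA$. By Gronwall's inequality, every periodic solution in the definition of $\Lambda$ is small in this sense, provided $\mathcal N$, $a_0$ and $A$ are small. Therefore $\Lambda$ is the range of $a(\chi)$, which is an interval.

The bound on $e$ can be improved. The periodic function $S(t)=\int_0^tQ$ is a sum of integrals over whole cells and at most two partial cells. So $|S|\le CA(\delta+1/\omega)$. The function $\tilde{\mathbf v}=\mathbf v-J\mathbf uS$ satisfies the side condition, and
\[
L(J\mathbf uS)=J\mathbf uQ+(\dot J-J^2)\mathbf uS.
\]
Equation~(\ref{LS}) then gives $|L\tilde{\mathbf v}-a\,\partial_a\mathbf f|\le C(\|S\|_\infty+A^2)$. It follows that $e\le CA(\delta+A)$ and $|\mathbf E|\le CA^2(\delta+A)$.

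Now multiply Eq.~(\ref{LS}) by $\mathbf Z$ and average. The left side becomes $-a$. After two integrations by parts, the first term on the right is bounded by $CA\ell$. Hence
\begin{equation}
\left|a(\chi)+\tfrac12A^2\av{z(\cdot+\chi)X^2}\right|\le CA^2\eta.
\label{achi}
\end{equation}

It remains to check that $a\in\Lambda$ means entrainment. We use the following theorem~\cite{HPS}. If a diffeomorphism has a compact, attracting, normally hyperbolic invariant manifold, then every $C^1$-close diffeomorphism has a $C^1$-close invariant manifold, and each orbit starting in a fixed neighborhood is asymptotic to an orbit on that manifold. The period map of Eq.~(\ref{y}) is $C^1$-close to the free one at $a=0$, so it has such an invariant circle. On this circle it preserves orientation, and for $a\in\Lambda$ it has a fixed point. All its orbits on the circle therefore converge to fixed points. We have proved the following.

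\begin{lemma}\label{lem:red}
There is $A_0>0$ such that, for $A\le A_0$ and every admissible force, $\Lambda$ is the range of a continuous function $a(\chi)$ satisfying Eq.~(\ref{achi}). For $a\in\Lambda$, every solution starting in $\mathcal N$ converges to a $2\pi$-periodic solution.
\end{lemma}

We denote the length of $\Lambda$ by $\Delta\Omega$.

\section{\label{sec:opt}Optimal waveform}

A \emph{carrier} is a measurable $2\pi$-periodic function $\varphi(s)$ with $|\varphi|\le1$ and $\av\varphi=0$. Let $\Phi$ be its zero-mean antiderivative. The power and the effect of the carrier are
\begin{equation}
q=\av{\varphi^2},\qquad r=\av{\Phi^2}.
\end{equation}
A \emph{program} is a measurable function $U(t,s)$, $2\pi$-periodic in $t$, such that $U(t,\cdot)$ is a carrier for every $t$. It prescribes which carrier to use at each moment. Writing $q(t)$ and $r(t)$ for the power and effect of that carrier, we put
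\begin{equation}
H_U(\chi)=\av{z(\cdot+\chi)\,r}.
\end{equation}
The reduced problem is to find
\begin{equation}
R(p)=\sup\{\osc H_U:\ \av q\le p\}.
\label{R}
\end{equation}
For a product $U=\psi(t)\varphi(s)$, the quantity $\frac12A^2\osc H_U$ is exactly the locking interval used in Ref.~\cite{NR}. We impose the power as an upper bound, because a force that achieves more with less power is preferable.

\subsection{The best carrier of a given power}

We first introduce a family of carriers. For $\theta\in(0,\pi/2]$ put
\begin{equation}
\sqrt\lambda=\frac{\pi}{2(\theta+\cot\theta)},\quad
b=\sqrt\lambda\cot\theta=\frac\pi2-\sqrt\lambda\,\theta.
\label{par}
\end{equation}
For $\theta=0$ put $\lambda=0$ and $b=\pi/2$. As $\theta$ grows, $\lambda$ increases strictly from $0$ to $1$, and $b=\pi/[2(1+\theta\tan\theta)]$ decreases strictly from $\pi/2$ to $0$. Define
\begin{equation}
\varphi_\lambda(s)=
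\begin{cases}
1,&0\le s\le b,\\[2pt]
\dfrac{\sin[(\pi/2-s)/\sqrt\lambda]}{\sin\theta},&b<s\le\pi/2,
\end{cases}
\label{phi}
\end{equation}
and extend it as an even function that changes sign under a shift by $\pi$. Thus $\varphi_1=\cos s$ and $\varphi_0=\operatorname{sgn}\cos s$ almost everywhere. The antiderivative $\Phi_\lambda$ vanishes at $s=0$. We write $q_\lambda$ and $r_\lambda$ for the power and effect of $\varphi_\lambda$. Integration gives
\begin{equation}
q_\lambda=\frac12+\frac{\theta\cot^2\theta}{2(\theta+\cot\theta)},\qquad q_0=1.
\label{q}
\end{equation}

Since $r$ is convex in $\varphi$, variational conditions do not by themselves identify its global maximum. We adapt instead the proof of Wirtinger's inequality in Ref.~\cite{HLP}, inserting into the classical Jacobi identity a weight that accounts for the amplitude bound. On $[0,\pi/2]$ put
\[
Y=\Phi_\lambda,\qquad \rho(s)=\lambda+\tfrac12\max(b^2-s^2,0).
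\]
On $[0,b]$ we have $Y=s$. On $(b,\pi/2]$ we have $Y=\sqrt\lambda\cos[(\pi/2-s)/\sqrt\lambda]/\sin\theta$, by Eq.~(\ref{par}). Hence $Y>0$ for $s>0$, the function $\rho Y'$ is Lipschitz and vanishes at $\pi/2$, and $(\rho Y')'=-Y$.

Let $y$ be any Lipschitz function with $y(0)=0$ and $|y'|\le1$. Then
\[
\left(\frac{\rho Y'y^2}{Y}\right)'=\rho y'^2-y^2-\rho Y^2\left[(y/Y)'\right]^2.
\]
On integration, the boundary terms vanish at both ends. Since $\frac12\int_0^b(b^2-s^2)ds=b^3/3$, we obtain
\begin{align}
&\frac{b^3}{3}+\int_0^{\pi/2}(\lambda y'^2-y^2)\,ds
=\int_0^{\pi/2}\rho Y^2[(y/Y)']^2ds\nonumber\\
&\qquad+\frac12\int_0^b(b^2-s^2)(1-y'^2)\,ds\ \ge\ 0.
\label{id}
\end{align}

Now take any carrier. The function $\Phi(s)-\Phi(s+\pi)$ changes sign under a shift by $\pi$, so $\Phi(s_0)=\Phi(s_0+\pi)=c$ for some $s_0$ and $c$. Apply Eq.~(\ref{id}) to the four functions $\Phi(s_0\pm s)-c$ and $\Phi(s_0+\pi\pm s)-c$, and add. The result is
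\[
r+c^2\le\lambda q+\frac{2b^3}{3\pi}.
\]

Suppose that $r$ equals the right side. Then $c=0$, and each of the four functions is a multiple of $Y$. Continuity at $s_0\pm\pi/2$ and $\av\Phi=0$ force $\Phi=c'\Phi_\lambda(\cdot-s_0)$. If $\lambda<1$, then $b>0$, and the last integral in Eq.~(\ref{id}) forces $|c'|=1$. Conversely, these functions make both integrals on the right of Eq.~(\ref{id}) vanish. This proves the following inequality.

\begin{lemma}\label{lem:car}
For every carrier and every $\lambda\in[0,1]$,
\begin{equation}
r\le\lambda q+g(\lambda),\qquad g(\lambda)=\frac{2b^3}{3\pi}.
\label{ineq}
\end{equation}
For $\lambda<1$, equality holds exactly for the shifts of $\varphi_\lambda$. For $\lambda=1$, it holds exactly for the harmonic carriers $c\cos(s-s_0)$ with $0\le c\le1$.
\end{lemma}

The end points of this family are the classical bounds
\begin{equation}
r\le q,\qquad r\le\gamma:=\pi^2/12.
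\label{ends}
\end{equation}

Let $\lambda<\lambda'$. Apply Eq.~(\ref{ineq}) with each parameter to the carrier of the other, and add. One of the two inequalities is strict, so $(\lambda'-\lambda)(q_\lambda-q_{\lambda'})>0$. Thus $q_\lambda$ decreases continuously and strictly from $1$ to $1/2$. Consequently, the largest effect of a carrier of power $q$ is the concave function
\begin{equation}
G(q)=\min_{0\le\lambda\le1}[\lambda q+g(\lambda)].
\end{equation}
It is attained by a harmonic carrier for $q\le1/2$, and by $\varphi_\lambda$ for $q=q_\lambda$.

Finally, Eq.~(\ref{ineq}) for $\cos s$ gives $r_\lambda\ge\frac12+\lambda(q_\lambda-\frac12)$. Together with $r_\lambda\le q_\lambda$, this shows that
\begin{equation}
G(q)=q+o(q-\tfrac12)\qquad\text{as }q\downarrow\tfrac12.
\label{tan}
\end{equation}
To first order, then, a harmonic carrier of full amplitude can be given more power with no loss of efficiency.

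\subsection{The optimal program}

For a continuous periodic function $D$, let $V_p(D)$ be the supremum of $\av{Dr}$ over the programs with $\av q\le p$. Take any $\mu\ge0$. Where $D>\mu$, Lemma~\ref{lem:car} gives $Dr\le\mu q+Dg(\mu/D)$. Where $D\le\mu$, the bounds $0\le r\le q$ give $Dr\le\mu q$. Therefore
\begin{equation}
\av{Dr}\le\mu p+\av{D\,g(\mu/D)\,\mathbf 1_{D>\mu}},
\label{dual}
\end{equation}
where $\mathbf 1$ denotes an indicator function.

By the same lemma, equality holds if and only if two conditions are met. First, $\mu(p-\av q)=0$. Second, for almost every $t$ and up to a shift in $s$,
\begin{equation}
U(t,\cdot)=
\begin{cases}
\varphi_{\mu/D(t)}&\text{if }D(t)>\mu,\\
\text{a harmonic carrier}&\text{if }D(t)=\mu>0,\\
0&\text{if }D(t)<\mu.
\end{cases}
\label{U}
\end{equation}
There is no condition where $D(t)=\mu=0$.

These conditions can always be satisfied. The function
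\begin{equation}
P(\mu)=\av{q_{\mu/D}\,\mathbf 1_{D>\mu}}
\end{equation}
is nonincreasing and right-continuous, and it vanishes for large $\mu$. Its left limit at $\mu>0$ is $P(\mu)+\frac12\av{\mathbf 1_{D=\mu}}$. Choose
\begin{equation}
\mu=\min\{\mu'\ge0:\ P(\mu')\le p\}.
\label{mu}
\end{equation}
If $\mu=0$, use the zero carrier on $\{D=0\}$. If $\mu>0$, the left limit is at least $p$, so a suitable constant amplitude on $\{D=\mu\}$ gives $\av q=p$. In both cases Eq.~(\ref{dual}) is an equality, and so
\begin{equation}
V_p(D)=\min_{\mu\ge0}\left[\mu p+\av{D\,g(\mu/D)\,\mathbf 1_{D>\mu}}\right].
\label{V}
\end{equation}

Following Refs.~\cite{harada,NR}, put $D_\chi(t)=z(t+\chi)-z(t)$. Every program satisfies $\osc H_U\ge H_U(\chi)-H_U(0)=\av{D_\chi r}$. After a shift in $t$ that puts the minimum of $H_U$ at $0$, equality holds for some $\chi$. Moreover, $V_p(D_\chi)$ is continuous in $\chi$, because $0\le r\le\gamma$. This proves the main result.

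\begin{theorem}\label{th:opt}
For every $p\in(0,1]$ the supremum~(\ref{R}) is attained, and
\begin{equation}
R(p)=\max_\chi V_p(D_\chi),
\label{Rform}
\end{equation}
with $V_p$ given by Eq.~(\ref{V}). A program with $\av q\le p$ is optimal if and only if, after a shift in $t$, it satisfies Eq.~(\ref{U}) and $\mu(p-\av q)=0$. Here $D=D_\chi$, the number $\chi$ is a maximizer in Eq.~(\ref{Rform}), and $\mu$ is given by Eq.~(\ref{mu}).
\end{theorem}

Thus the force has full amplitude during the bursts $D>\mu$. If $\mu>0$, each burst begins and ends as a sinusoid and is closest to a square wave where $D$ is largest. Equation~(\ref{V}) also solves the one-sided problem of Ref.~\cite{PN}: the largest values of $\max H_U$ and of $-\min H_U$ are $V_p(z)$ and $V_p(-z)$.

\subsection{\label{sec:ode}Optimality in the original system}

We first show that no HF force does asymptotically better than the optimal program. Take an admissible force and a division for which the sum in Eq.~(\ref{delta}) is at most $\delta+A$. For $0\le s<2\pi$ put
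\[
\iota_j(s)=\frac{I(t_j+h_js/2\pi)}{I_0},\quad m_j=\av{\iota_j},\quad\kappa_j=\frac{\omega h_j}{2\pi}\le1.
\]
On the $j$th cell, $dX/ds=\kappa_j\iota_j$, so the increment of $X$ over the cell is $\Delta_j=2\pi\kappa_jm_j$. For $t$ in this cell define
\[
U(t,\cdot)=\kappa_j\,\frac{\iota_j-m_j}{1+|m_j|}.
\]
This is a carrier of power at most $\av{\iota_j^2}$. Hence $U$ is a program with $\av q\le p$.

This carrier differs from $dX/ds$ by at most $2\kappa_j|m_j|$. Its zero-mean antiderivative therefore differs from $X-\bar X_j$ by at most $2|\Delta_j|$. So its effect differs from the cell mean of $X^2$ by at most $C(|\Delta_j|+|\bar X_j|)$. Since $z$ varies by at most $CA$ over a cell,
\begin{equation}
\left|\av{z(\cdot+\chi)X^2}-H_U(\chi)\right|\le C(\delta+A).
\label{cmp}
\end{equation}
By Lemma~\ref{lem:red}, $\Delta\Omega\le\frac12A^2[R(p)+C\eta]$.

Conversely, take any program with $\av q\le p$. Divide $[0,2\pi]$ into consecutive blocks of length $4\pi/\omega$ and a shorter remainder. Let $\bar q_j$ and $\bar r_j$ be the means of $q$ and $r$ over a block. By concavity, $\bar r_j\le G(\bar q_j)$. So some carrier $c_j\varphi_{\lambda_j}$, with $0\le c_j\le1$, has effect $\bar r_j$ and power at most $\bar q_j$. Put
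\begin{equation}
I(t)=\pm I_0c_j\varphi_{\lambda_j}(\omega t),
\label{real}
\end{equation}
with the upper sign on the first half of the block and the lower sign on the second half. Put $I=0$ on the remainder.

Then $X=\pm c_j\Phi_{\lambda_j}(\omega t)$ on the blocks. The force is admissible, it has $\delta=0$, and Eq.~(\ref{cmp}) holds. Because of the sign reversal, both $X$ and $tX$ have zero integral over every block. Hence $\int_0^t(t-t')X(t')dt'$ vanishes together with its derivative at the ends of the blocks, which gives $\ell\le C/\omega^2$. Thus $\eta\le CA$, and Lemma~\ref{lem:red} yields $|\Delta\Omega-\frac12A^2\osc H_U|\le CA^3$.

A second realization has no low harmonics and preserves the product form. Let
\[
U_N(t,s)=\sum_{|m|\le N}c_m(s)e^{imt}
\]
be the Fej\'er mean of $U$ in $t$. The Fej\'er kernel is nonnegative with mean one, so $U_N$ is a program of no greater power. Also $U_N\to U$ in $L^2$, and hence $H_{U_N}\to H_U$ uniformly.

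Fix $N$, take an integer $\omega>2N$, and put $I(t)=I_0U_N(t,\omega t)$. Each $c_m$ has zero mean, so $I$ has no harmonics below $\omega-N$. For bounded periodic $F$ and $0<|m|\le2N$ we have $\av{F(\omega t)e^{imt}}=0$. Therefore $\av{I^2}/I_0^2$ is exactly the power of $U_N$.

Let $\Psi(t,s)$ be the zero-mean antiderivative of $U_N$ in $s$. The function $X(t)-\Psi(t,\omega t)$ has zero mean and derivative $-(\partial_t\Psi)(t,\omega t)$. An integration by parts shows that this function is $O(1/\omega)$, with a constant depending on $N$. For large $\omega$ the force is therefore admissible. Equal cells of length $2\pi/\omega$ give $\delta=O(1/\omega)$ and
\[
\av{z(\cdot+\chi)X^2}=H_{U_N}(\chi)+O(1/\omega).
\]
Parseval's identity gives $\ell\le M(\omega-N)^{-2}$. So $\eta=O(A)$, and Lemma~\ref{lem:red} applies once more. We summarize these results.

\begin{theorem}\label{th:ode}
Let $I_0\ge I_{\min}$, $A\le A_0$ and $p\in(0,1]$.

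(a) Every admissible force in Eq.~(\ref{main}) satisfies
\[
\Delta\Omega\le\tfrac12A^2[R(p)+C\eta].
\]

(b) The force~(\ref{real}) built from an optimal program is admissible, has $\eta\le CA$, and satisfies
\[
\left|\Delta\Omega-\tfrac12A^2R(p)\right|\le CA^3.
\]

(c) Let $U$ be a program with $\av q\le p$, and let $\varepsilon>0$. There is $N$ such that, for integer $\omega$ and sufficiently small $A$, the force $I_0U_N(t,\omega t)$ is admissible, has $\eta=O(A)$, has no harmonics below $\omega-N$, and satisfies $|\Delta\Omega-\frac12A^2\osc H_U|\le\varepsilon A^2$. If $U$ is a product of an envelope and a carrier, so is this force.
\end{theorem}

\subsection{The case of a fixed carrier}

We now restrict attention to products $U=\psi(t)\varphi(s)$ with $|\psi|\le1$. For $d>0$, let $W(d)$ be the supremum of $\osc_\chi\av{z(\cdot+\chi)\psi^2}$ over the envelopes with $\av{\psi^2}\le d$.

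For $\mu\ge0$ we have $\av{D\psi^2}\le\mu d+\av{\max(D-\mu,0)}$. Take the least $\mu\ge0$ with $\av{\mathbf 1_{D>\mu}}\le d$. Then equality holds when $\psi$ is the indicator of a suitable set between $\{D>\mu\}$ and $\{D\ge\mu\}$. This is the bang-bang envelope of Ref.~\cite{NR}, and
\begin{equation}
W(d)=\max_\chi\min_{\mu\ge0}\left[\mu d+\av{\max(D_\chi-\mu,0)}\right].
\end{equation}

The function $W$ is nondecreasing. Scaling the envelope shows that $W(d)/d$ is nonincreasing, so $W$ is continuous. Clearly $W(d)\le d\osc z$, and a narrow pulse gives $W(d)/d\to\osc z>0$ as $d\to0$. The inversion $\psi^2\to1-\psi^2$ of Ref.~\cite{NR} shows that $W$ is constant for $d\ge1/2$. Let $d_*\le1/2$ be the least $d$ with $W(d)=W(1)$.

With its best envelope, a nonzero carrier achieves
\begin{equation}
R_\varphi(p)=r\,W(p/q).
\label{Rphi}
\end{equation}
The solution of Ref.~\cite{NR} thus gives $R_{\rm har}(p)=\frac12W(2p)$. If $q\le1/2$, then $R_\varphi\le qW(p/q)\le R_{\rm har}$. If $q=q_\lambda$, then $r\le r_\lambda$. The optimum over all products is therefore
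\begin{equation}
R_{\rm prod}(p)=\max_{0\le\lambda\le1}r_\lambda W(p/q_\lambda).
\label{Rprod}
\end{equation}

For any program with $\av q\le p$, Eq.~(\ref{ends}) shows that $\psi^2=r(t)/\gamma$ defines an envelope with $\av{\psi^2}\le p/\gamma$. Since $p/\gamma\le2p$,
\begin{equation}
R_{\rm har}\le R_{\rm prod}\le R\le\gamma W(p/\gamma)\le\frac{\pi^2}{6}R_{\rm har}.
\label{chain}
\end{equation}
For $p\ge d_*$ the square wave achieves $\gamma W(1)$, so the last three inequalities are equalities. As $p\to0$, both $R_{\rm har}/p$ and $\gamma W(p/\gamma)/p$ tend to $\osc z$, and hence so does $R/p$.

Suppose next that $z$ is real analytic, as it is whenever $\mathbf f$ is. Take $D=D_\chi$ and $\mu$ that realize $W(2p)$. The function $D$ is analytic, has zero mean and is not identically zero, so its level sets are finite. The best envelope for the harmonic carrier is then $\mathbf 1_{D>\mu}$. Put $d=\av{\mathbf 1_{D>\mu}}>0$, and note that $W(2p)=\av{D\mathbf 1_{D>\mu}}>\mu d$.

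For small $\varepsilon>0$, raise the threshold to the value $\mu_\varepsilon$ at which $\av{\mathbf 1_{D>\mu_\varepsilon}}=d/(1+\varepsilon)$. Since $D$ is continuous and takes all values between $0$ and its maximum, $\mu_\varepsilon\to\mu$. Hence
\[
\av{D\mathbf 1_{D>\mu_\varepsilon}}=W(2p)-\varepsilon\mu d+o(\varepsilon).
\]
Combine this envelope with the best carrier of power $(1+\varepsilon)/2$. The total power and the amplitude do not change, while Eq.~(\ref{tan}) gives
\[
\osc H_U\ge R_{\rm har}+\frac\varepsilon2\,[W(2p)-\mu d]+o(\varepsilon)>R_{\rm har}.
\]
This is why the two factors cannot be optimized separately. A fuller carrier allows shorter bursts, which can be placed where $D$ is largest.

Still for analytic $z$, an optimal program with $\mu>0$ uses a continuum of carriers $\varphi_\lambda$. They have the same peak value and different powers, so such a program is not a product. An optimal program with $\mu=0$ is a square wave that is switched on and off.

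Finally, we ask which single carrier is safest when the power is not known in advance. Analyticity is not needed here. The two monotonicity properties of $W$ give $W(p/q)\ge\gamma W(p/\gamma)/\max(q,\gamma)$. By Eqs.~(\ref{Rphi}) and (\ref{chain}), $R_\varphi/R\ge r/\max(q,\gamma)$. This ratio equals $r/\gamma$ at $p=1$ and tends to $r/q$ as $p\to0$. Thus
\begin{equation}
\inf_{0<p\le1}\frac{R_\varphi(p)}{R(p)}=\frac{r}{\max(q,\gamma)},
\label{worst}
\end{equation}
whatever the PRC. Define $\lambda_*\in(0,1)$ by $q_{\lambda_*}=\gamma$. By Lemma~\ref{lem:car},
\[
\frac r{\max(q,\gamma)}\le\lambda_*+\frac{g(\lambda_*)}\gamma=\frac{r_{\lambda_*}}{\gamma},
\]
with equality only for the shifts of $\varphi_{\lambda_*}$. Equations~(\ref{par}) and (\ref{q}) give $\theta\approx0.5765$, $\lambda_*\approx0.5518$ and $r_{\lambda_*}\approx0.7704$. We have proved the following.

\begin{theorem}\label{th:prod}
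Let $z$ be nonconstant and $p\in(0,1]$.

(a) The optimum over product programs is given by Eq.~(\ref{Rprod}). It is attained by a carrier $\varphi_\lambda$ with a bang-bang envelope.

(b) The inequalities~(\ref{chain}) hold. For $p\ge d_*$, and in particular for $p\ge1/2$, we have $R=R_{\rm prod}=(\pi^2/6)R_{\rm har}$. As $p\to0$, $R/R_{\rm har}\to1$.

(c) If $z$ is real analytic, then $R_{\rm prod}(p)>R_{\rm har}(p)$ for every $p$. In this case also $R(p)>R_{\rm prod}(p)$, unless an on-off square wave attains $R(p)$.

(d) Up to a shift, $\varphi_{\lambda_*}$ is the only carrier that maximizes the worst-case ratio~(\ref{worst}). Its ratio is $r_{\lambda_*}/\gamma\approx0.937$, compared with $\pi^2/12\approx0.822$ for the square wave and $6/\pi^2\approx0.608$ for the harmonic carrier.
\end{theorem}

\section{\label{sec:SL}Demonstration on the Stuart-Landau oscillator}

Consider the oscillator
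\begin{equation}
\dot w=[1+i(1+a)]w-w|w|^2+I(t),
\end{equation}
whose effective PRC is $z(t)=2\sin2t$~\cite{PN}. Here $D_\chi(t)=4\sin\chi\cos(2t+\chi)$, so $\chi=\pi/2$ is optimal at every power, and
\begin{equation}
W(d)=\frac4\pi\sin\left[\pi\min(d,\tfrac12)\right],\qquad d_*=\frac12.
\end{equation}
For $p<1/2$ we have $P(0)=1/2>p$, and hence $\mu>0$. The optimal program then has two bursts per period, in which $\lambda(t)=\mu/(4|\sin2t|)$. It is strictly better than every product. For $p\ge1/2$ the bursts are square waves.

The harmonic carrier reaches its largest value, $R_{\rm har}=2/\pi$, at $p=1/4$. At the same power and amplitude, the square wave with bursts half as long gives $\gamma W(1/4)=\pi\sqrt2/6$, which is $16\%$ more. This elementary comparison already shows that the harmonic carrier is not optimal. The carrier $\varphi_{\lambda_*}$ gives a gain of $25.8\%$. Further values, obtained from Eqs.~(\ref{Rphi}) and (\ref{chain}), are listed in Table~\ref{tab}.

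\begin{table}[h]
\caption{\label{tab}Leading-order locking interval of the Stuart-Landau oscillator, in units of $A^2/\pi$, for three carriers with their best envelopes. The last column is the bound $\gamma W(p/\gamma)$ on all programs, in the same units.}
\begin{ruledtabular}
\begin{tabular}{ccccc}
$p$&harmonic&square&$\varphi_{\lambda_*}$&upper bound\\
\hline
$1/8$&0.707&0.629&0.708&0.756\\
$1/4$&1.000&1.163&1.258&1.343\\
$3/8$&1.000&1.520&1.526&1.629\\
$1/2$&1.000&1.645&1.541&1.645
\end{tabular}
\end{ruledtabular}
\end{table}

The FitzHugh-Nagumo neuron studied in Ref.~\cite{NR} has a polynomial vector field, so Theorem~\ref{th:prod}(c) applies to it as well. The computation reported there gives $d_*\approx0.45$. With this value, a harmonic carrier cannot use power beyond $p\approx0.225$, whereas a square wave at $p\approx0.45$ locks an interval that is $64\%$ wider.

\section{\label{sec:con}Conclusions}

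We have found the HF force of limited amplitude and power that has the widest locking interval to leading order in $A$. A sharp inequality between the power and the effect of a bounded carrier reduces the problem to two scalar parameters and identifies all optimal programs. For analytic nonconstant effective PRCs, the result strictly improves on the harmonic carrier at every power. The gain is small at low power and equals $\pi^2/6$ at high power. A stimulator that can produce only one carrier shape loses less than $7\%$ by using $\varphi_{\lambda_*}$.

Since $n$ and $\mathbf u$ are arbitrary, the results also cover a coupled network with an exponentially stable collective cycle, with $\mathbf Z$ playing the role of the collective PRC~\cite{kawamura}. They concern one-to-one locking near the cycle. We make no claim of optimality at finite $A$, or among forces for which $\eta$ is not small.

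\end{document}
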